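\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{\large The Trade-off between Purity and Productivity \\ in a Preferential Crystallization Model with Scalar Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how fast a product of prescribed purity can be obtained in a hyperbolic model of preferential crystallization with one input. We assume that the input can halt both enantiomers and that their kinetics satisfy certain comparability conditions. At impurity level $\eta\to0$, the productivity of steady states is bounded by a positive power of $\eta$. If the preferred enantiomer grows faster at some input value, the best productivity over all measurable inputs is of order $1/\ln(1/\eta)$. If, moreover, the kinetics are power laws and fines are dissolved at a constant rate below a cut size, an explicit stop-and-go cycle is asymptotically optimal. It is exactly optimal when the counter enantiomer has equal nucleation and growth orders. For linear kinetics and a general dissolution profile, a packing number decides whether arbitrary purity is attainable and gives the optimal exponent.
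\end{abstract}

\section{Introduction}

Preferential crystallization aims to recover one enantiomer as a solid while keeping its mirror image out of the product. The process is described by two population balance equations, one for each crystal size distribution~\cite{Q2008}. Zuyev and Benner~\cite{ZB2020} considered such a $2\times2$ hyperbolic system, in which the enantiomers share a classification function and one scalar variable governs all growth and nucleation rates. For an approximation of this system near a steady state, they constructed an exponentially stabilizing feedback law. Their work does not ask how pure the product can be, or whether a steady state is a good regime for producing it.

Purity and productivity of continuous processes have been studied with more detailed engineering models. Examples include coupled crystallizers~\cite{VBD2015}, processes with milling and racemization~\cite{KV2017}, and deracemization by temperature cycles~\cite{BM2022}. These studies compare selected configurations and operating parameters. We are not aware of a sharp bound on productivity that holds for all time-varying inputs in a model of this kind.

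Global results on periodic operation are available for other transport systems. Periodic modulation cannot increase the mean output of certain flow models~\cite{S2019,MM2026}. For a plug flow reactor with reaction order above one, bang-bang inputs are optimal~\cite{Y2023}. The latter work treats one reactant, and its analysis of a controlled flow rate assumes that the period equals the residence time. In our problem there are two residence times, and neither periodicity nor the period is prescribed.

The idea of distinguishing two populations by the timing of a common treatment is known from phase-specific chemotherapy~\cite{W1990,A1998}, where drug pulses in resonance with one cell cycle spare the corresponding cells. Our control uses a related resonance, and the main task is to prove that no other input does better.

This paper determines the best productivity at impurity level $\eta$ for the $2\times2$ model of~\cite{ZB2020}, under the assumptions on the kinetics stated in Section~\ref{sec:model}. For a sharp cut size and a faster preferred enantiomer, Theorem~\ref{thm1} gives the exact trade-off curve for one class of kinetics and a close approximation for a wider class. Theorem~\ref{thm2} gives the leading asymptotics for a sharp cut size without these further restrictions. Theorem~\ref{thm3} treats general classification functions. It shows, in particular, that some of them allow an enantiomer to be purified arbitrarily well although it is the minor product of every nonzero steady state.

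\section{Preferential Crystallization Model}\label{sec:model}

The size distributions $n_1$ and $n_2$ of the preferred and counter enantiomers satisfy
\begin{equation}\label{model}
\begin{aligned}
&\frac{\partial n_k}{\partial t}+G_k(v(t))\frac{\partial n_k}{\partial x}=-f(x)n_k,\quad x\in[0,\ell],\ t\ge0,\\
&G_k(v(t))\,n_k(0,t)=B_k(v(t)),\quad k=1,2,
\end{aligned}
\end{equation}
with nonnegative integrable initial data. The dissolution rate $f\ge0$ is the function $-\psi$ of~\cite{ZB2020}. It is piecewise continuous, and $F=\int_0^\ell f\,dx>0$. We extend $f$ by zero to $\mathbb R$ and take it right-continuous.

An \emph{input} is a measurable function $v(t)\in[0,1]$. We keep the full dependence of the rates on $v$, whereas~\cite{ZB2020} expands them around a steady state. Throughout the paper, $G_k$ and $B_k$ are continuous and strictly increasing on $[0,1]$, and there are constants $K,m\ge1$ such that
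\begin{equation}\label{H}
G_k(0)=B_k(0)=0,\quad K^{-1}G_2\le G_1\le KG_2,\quad B_k\le KG_k,\quad B_1^m\le KB_2 .
\end{equation}
Thus both enantiomers are saturated at $v=0$, and the separation must be kinetic. We write
$$
\bar G_k=G_k(1),\quad \bar B_k=B_k(1),\quad \hat G_k=G_k/\bar G_k,\quad \hat B_k=B_k/\bar B_k.
$$
Conditions~\eqref{H} hold, for example, for the power laws
\begin{equation}\label{power}
G_k(v)=\bar G_kv^{\gamma},\quad B_k(v)=\bar B_kv^{\beta_k},\quad \beta_k\ge\gamma>0 .
\end{equation}
We call these kinetics \emph{linear} if $\gamma=\beta_1=\beta_2=1$.

Solutions of~\eqref{model} are understood along characteristics. Put
$$
X_k(\sigma,t)=\int_t^\sigma G_k(v(t'))\,dt',\qquad A_k(t)=\int_t^\infty f(X_k(\sigma,t))\,d\sigma .
$$
A crystal born at time $t$ has size $X_k(\sigma,t)$ at time $\sigma$, and the fraction $e^{-A_k(t)}$ of such crystals escapes dissolution. The product consists of the crystals that reach the size $\ell$. Apart from a bounded contribution of the initial data, the output $N_k(T)=\int_0^TG_k(v)n_k(\ell,t)\,dt$ equals
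\begin{equation}\label{N}
\int_{\{t\in[0,T]:\ X_k(T,t)\ge\ell\}}B_k(v(t))e^{-A_k(t)}dt .
\end{equation}

A pair $(J_1,J_2)$ is \emph{attainable} if it is a limit point of $(N_1(T),N_2(T))/T$ as $T\to\infty$ for some input. We study the best productivity at impurity level $\eta>0$:
$$
P(\eta)=\sup\{J_1\,|\,(J_1,J_2)\text{ is attainable and }J_2\le\eta J_1\}.
$$
The suprema over periodic and over constant inputs are denoted by $P_{\rm per}$ and $P_{\rm st}$. We set $L=\ln(1/\eta)$. The letters $c$ and $C$ denote positive constants that depend neither on $\eta$ nor on the input being estimated.

A constant input $v>0$ gives $J_k=B_k(v)e^{-F/G_k(v)}$. By~\eqref{H}, we have $J_1^M\le CJ_2$ with $M=\max\{m,K,2\}$. Hence steady states obey the power bound
\begin{equation}\label{steady}
P_{\rm st}(\eta)\le C\eta^{1/(M-1)} .
\end{equation}

\begin{lemma}\label{lem1}
A $T$-periodic input attains exactly one pair, namely
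\begin{equation}\label{J}
J_k=\frac1T\int_0^TB_k(v(t))e^{-A_k(t)}dt .
\end{equation}
Moreover, $P(\eta)\le P_{\rm per}(\eta')$ whenever $\eta'>\eta$.
\end{lemma}

\begin{proof}
For any input and any horizon $T$, the times $t\in[0,T]$ omitted in~\eqref{N} form an interval on which $\int B_k\,dt\le K\int G_k\,dt\le K\ell$. This gives~\eqref{J} for periodic inputs. For the times included in~\eqref{N}, the value $A_k(t)$ depends only on $v|_{[0,T]}$. Therefore $N_k(T)/T$ differs by $O(1/T)$ from the value~\eqref{J} for the periodic extension of $v|_{[0,T)}$. Every attainable pair is thus a limit of periodic pairs. If $J_1>0$ and $J_2\le\eta J_1$, the approximating pairs eventually satisfy the constraint with $\eta'$.
\end{proof}

Consequently, an upper bound that is continuous in $\eta$ needs to be proved only for periodic inputs.

\section{Control Design}\label{sec:design}

In Sections~\ref{sec:design}--\ref{sec:general}, fines are dissolved at a constant rate below a cut size:
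\begin{equation}\label{cut}
f=r\,\mathbf 1_{[0,a)},\qquad r>0,\quad 0<a\le\ell .
\end{equation}
Suppose for now that the preferred enantiomer is the faster one at $v=1$, and put
$$
T_k=\frac a{\bar G_k},\quad \lambda=\frac{\bar G_2}{\bar G_1}=\frac{T_1}{T_2}<1,\quad \bar J_k=\bar B_ke^{-rT_k},\quad \bar\eta=\frac{\bar J_2}{\bar J_1}.
$$
The input $v\equiv1$ maximizes $J_1$, so $P(\eta)=\bar J_1$ for $\eta\ge\bar\eta$. It remains to consider $z=\eta/\bar\eta\in(0,1)$.

The \emph{stop-and-go cycle} with pause $\tau$ is the $(T_2+\tau)$-periodic input
\begin{equation}\label{cycle}
v(t)=1\ \text{ for }0\le t<T_2,\qquad v(t)=0\ \text{ for }T_2\le t<T_2+\tau .
\end{equation}
Every counter crystal spends exactly one pause below the cut size. A preferred crystal born in $(0,T_2-T_1)$ spends no pause there, and the other preferred crystals spend one. Hence
$$
J_1=\frac{\bar J_1T_2}{T_2+\tau}\left(1-\lambda+\lambda e^{-r\tau}\right),\qquad J_2=\frac{\bar J_2T_2}{T_2+\tau}\,e^{-r\tau}.
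$$
Solving $J_2=\eta J_1$, we obtain the pause and the productivity of the cycle:
\begin{equation}\label{Pstar}
\tau_\eta=\frac1r\ln\frac{1-\lambda z}{(1-\lambda)z},\qquad
P^*(\eta)=\frac{\bar J_1(T_2-T_1)}{(1-\lambda z)(T_2+\tau_\eta)} .
\end{equation}
In contrast to~\eqref{steady}, $P^*(\eta)$ decays only like $1/L$. All initial crystals leave within $\lceil\ell/a\rceil$ periods, so every solution reaches the periodic regime in finite time.

\section{Optimality Analysis}\label{sec:opt}

To compare~\eqref{cycle} with other inputs, we use accumulated growth as the independent variable, as is customary for batch crystallizers~\cite{VR2003}. Let $v$ be a $T$-periodic input on $\mathbb R$ that does not vanish almost everywhere, and put
$$
s(t)=\int_0^t\hat G_2(v(t'))\,dt',\qquad S=s(T).
$$
Replacing $T$ by a multiple, we may assume $S>T_2$. The mean of a periodic function of $s$ is denoted by $\av{\cdot}$.

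The map $s(\cdot)$ carries the measure $\hat G_2(v)\,dt$ to $ds$. Let $\nu$ be the image of $(1-\hat G_2(v))\,dt$, so that $dt$ is carried to $ds+\nu$. The $S$-periodic measure $\nu$ records the time lost in comparison with $v\equiv1$, and its atoms are the pauses. Almost every $s$ has a single preimage $t(s)$, with $v(t(s))>0$. Define
$$
p(s)=\frac1{\hat G_2(v(t(s)))}\ge1,\qquad \nu_h(s)=\nu([s,s+h)),\qquad \tau=\av{\nu_{T_2}} .
$$
The restriction of $dt$ to $\{v>0\}$ is carried to $p\,ds$. Together with Fubini's theorem, this gives
\begin{equation}\label{clock}
(p-1)\,ds\le\nu,\qquad \av p\le\frac TS=1+\frac{\av{\nu_h}}h=\frac{T_2+\tau}{T_2}\quad(h>0).
\end{equation}

Assume that, for some $q\ge1$,
\begin{equation}\label{A}
\hat G_1\le\hat G_2,\qquad \hat B_1\le\hat G_2,\qquad \hat B_2\ge\hat G_2^{\,q}\qquad\text{on }[0,1].
\end{equation}
The power laws~\eqref{power} satisfy~\eqref{A} with $q=\beta_2/\gamma$. For $\sigma\ge t$ we have $X_k(\sigma,t)\le\bar G_k(s(\sigma)-s(t))$, with equality for $k=2$. Thus, for almost every $s$,
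$$
A_1(t(s))\ge rT_1+r\nu_{T_1}(s),\qquad A_2(t(s))=rT_2+r\nu_{T_2}(s).
$$
Put $Q_k=\av{e^{-r\nu_{T_k}}}$. Since $\hat B_1p\le1$ and $\hat B_2p\ge p^{1-q}$, formula~\eqref{J} yields
\begin{equation}\label{Jbounds}
J_1\le\frac{\bar J_1T_2}{T_2+\tau}\,Q_1,\qquad J_2\ge\frac{\bar J_2T_2}{T_2+\tau}\av{p^{1-q}e^{-r\nu_{T_2}}} .
\end{equation}
In particular, the constraint $J_2\le\eta J_1$ implies
\begin{equation}\label{constraint}
\av{p^{1-q}e^{-r\nu_{T_2}}}\le zQ_1 .
\end{equation}

We relate $Q_1$ to $Q_2$ by reading them as void probabilities of a Poisson process. The concavity below is a classical property of linear contact distribution functions in stochastic geometry (see~\cite{C2013}). We include a proof because the equality case is needed.

\begin{lemma}\label{lem2}
For $\rho>0$, the function $\Phi_\rho(h)=\av{1-e^{-\rho\nu_h}}$ is concave on $[0,T_2]$, and $\Phi_\rho(0)=0$. In particular,
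\begin{equation}\label{void}
Q_1\le1-\lambda+\lambda Q_2 .
\end{equation}
If equality holds in~\eqref{void}, then distinct points of the support of $\nu$ are at least $T_2$ apart.
\end{lemma}

\begin{proof}
Take a Poisson process with intensity measure $\rho\nu$ on the circle $\mathbb R/S\mathbb Z$. The arc $[s,s+h)$ contains a point with probability $1-e^{-\rho\nu_h(s)}$. Let $d_i$ be the gaps between consecutive distinct points. There are no gaps for the empty configuration, and one gap of length $S$ for a single point. The set of $s$ for which the arc contains a point has measure $\sum_i\min\{d_i,h\}$. Hence
$$
S\,\Phi_\rho(h)=\mathbb E\sum_i\min\{d_i,h\},
$$
which is concave in $h$. Inequality~\eqref{void} is the statement $\Phi_r(T_1)\ge\lambda\Phi_r(T_2)$.

We have $\min\{d,T_1\}\ge\lambda\min\{d,T_2\}$, with strict inequality for $0<d<T_2$. If two distinct points of the support are less than $T_2$ apart, such a gap occurs with positive probability, and~\eqref{void} is strict.
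\end{proof}

\begin{theorem}\label{thm1}
Let~\eqref{H}, \eqref{cut} and~\eqref{A} hold, let $\bar G_2<\bar G_1$, and let $\tau_\eta$ and $P^*$ be given by~\eqref{Pstar}.
\begin{itemize}
\item[(i)] If $q=1$, then $P(\eta)=P^*(\eta)$ for every $\eta\in(0,\bar\eta)$. Up to time shifts and null sets, the cycle~\eqref{cycle} with pause $\tau_\eta$ is the only optimal periodic input.
\item[(ii)] If $q>1$, then for all sufficiently small $\eta$,
$$
P^*(\eta)\le P(\eta)\le\left(1+C\,\frac{\ln L}{L^2}\right)P^*(\eta).
$$
\end{itemize}
\end{theorem}

\begin{proof}
Section~\ref{sec:design} shows that $P\ge P^*$. By Lemma~\ref{lem1}, it suffices to estimate $J_1$ for a nonzero periodic input with $J_2\le\eta J_1$.

(i) Inequality~\eqref{constraint} reads $Q_2\le zQ_1$. By~\eqref{void} and Jensen's inequality,
\begin{equation}\label{chain}
Q_1\le1-\lambda+\lambda Q_2\le1-\lambda+\lambda zQ_1,\qquad e^{-r\tau}\le Q_2\le zQ_1 .
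\end{equation}
The first chain gives $Q_1\le(1-\lambda)/(1-\lambda z)$, and the second then gives $\tau\ge\tau_\eta$. Now~\eqref{Jbounds} yields $J_1\le P^*(\eta)$.

If $J_1=P^*(\eta)$, then $Q_1=(1-\lambda)/(1-\lambda z)$ and $\tau=\tau_\eta$, so equality holds throughout~\eqref{chain}. By Lemma~\ref{lem2}, $\nu$ consists of atoms at least $T_2$ apart. By the equality case of Jensen's inequality, $\nu_{T_2}=\tau_\eta>0$ almost everywhere. Thus consecutive atoms are exactly $T_2$ apart, and each has mass $\tau_\eta$. The measure $ds+\nu$ determines $s(\cdot)$ up to a time shift, and $\dot s=\hat G_2(v)$ determines $v$. Hence $v$ is a shift of~\eqref{cycle}.

(ii) An input may now try to suppress counter nuclei by growing slowly. The extent of slow growth is measured by $\Lambda=\av{\ln p}\ge0$. We first bound the possible gain in terms of $\Lambda$, and then show that $\Lambda$ is small.

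We may assume $J_1\ge P^*(\eta)$. Then~\eqref{clock} and~\eqref{Jbounds} give $\av p\le T/S\le CL$, and so $\Lambda\le\ln\av p\le C\ln L$. By H\"older's inequality and~\eqref{constraint}, for small $\eta$,
\begin{equation}\label{Q2}
Q_2\le\av{e^{-r\nu_{T_2}/q}}\le\av{p^{1-q}e^{-r\nu_{T_2}}}^{1/q}\av p^{1-1/q}\le CLz^{1/q}\le L^{-4}.
\end{equation}
Hence $Q_1\le1-\lambda+L^{-4}$ by~\eqref{void}. Jensen's inequality in~\eqref{constraint} gives
$$
e^{-(q-1)\Lambda-r\tau}\le z(1-\lambda+L^{-4}),
$$
so $\tau\ge\tau_\eta-C(\Lambda+L^{-4})$. Since $\tau_\eta\ge cL$, there is a constant $C_0\ge1$ such that
$$
\frac{T_2+\tau}{T_2+\tau_\eta}\ge1-\delta,\qquad \delta=\frac{C_0}L\left(\Lambda+\frac1L\right).
$$
For small $\eta$ we have $\delta\le1/2$, and~\eqref{Jbounds} yields
\begin{equation}\label{ratio}
1\le\frac{J_1}{P^*(\eta)}\le\frac{Q_1}{(1-\lambda)(1-\delta)}\le1+C\delta .
\end{equation}
It remains to prove that $\Lambda\le C(\ln L)/L$.

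By~\eqref{ratio}, $Q_1\ge1-\lambda-\delta$. The concave function $D(h)=\Phi_r(h)-h/T_2$ therefore satisfies $D(T_1)\le\delta$ and $D(T_2)=-Q_2\ge-L^{-4}$. For $0<h\le T_1$, the point $T_1$ is a convex combination of $h$ and $T_2$ in which $h$ has weight at least $1-\lambda$. Thus
$$
\Phi_r(h)\le h/T_2+C\delta .
$$
Here and below the constants do not depend on $h$. Lemma~\ref{lem2} with $\rho=r/2$ and~\eqref{Q2} give
$$
\Phi_{r/2}(h)\ge\frac h{T_2}\Phi_{r/2}(T_2)\ge\frac h{T_2}\left(1-\sqrt{Q_2}\right)\ge\frac h{T_2}-L^{-2}.
$$
Subtracting, we get $\av{e^{-r\nu_h/2}-e^{-r\nu_h}}\le C\delta$. Let $Z=\{s\,|\,r\nu_h(s)>1\}$. The function $e^{-y/2}-e^{-y}$ is nonnegative for $y\ge0$ and at least $y/5$ on $[0,1]$. Therefore
$$
\av{\nu_h\mathbf 1_{Z^c}}\le C\delta,\qquad \av{\mathbf 1_Z}\le2\Phi_r(h)\le C(h+\delta).
$$
Jensen's inequality on each interval $[s,s+h)$ and~\eqref{clock} give $\Lambda\le\av{\ln(1+\nu_h/h)}$. We use $\ln(1+y)\le y$ outside $Z$, and $\ln(1+y)\le2\ln L+y/L^2$ on $Z$. Since $\av{\nu_h}/h\le CL$, we obtain
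$$
\Lambda\le C_1\left(\frac\delta h+(h+\delta)\ln L+\frac1L\right)
$$
with a constant $C_1$. Take $h=4C_0C_1/L$. For large $L$ we have $h\le T_1$, and each of the two terms containing $\delta$ is at most $(\Lambda+1/L)/4$. Hence $\Lambda\le\Lambda/2+C(\ln L)/L$, as required.
\end{proof}

For linear kinetics, the best steady state has productivity
$$
P_{\rm st}(\eta)=\bar J_1\,z^{\lambda/(1-\lambda)}\left(1+\frac{\ln(1/z)}{r(T_2-T_1)}\right)^{-1}.
$$
For example, let $\lambda=0.9$ and $rT_2=1$, and require a hundredfold reduction of the impurity, so that $z=0.01$. Then $P_{\rm st}\approx2\cdot10^{-20}\,\bar J_1$, whereas $P\approx1.3\cdot10^{-2}\,\bar J_1$.

\section{Productivity with General Kinetics}\label{sec:general}

We now drop~\eqref{A} and the condition $\bar G_2<\bar G_1$. The growth phase of the cycle must then be optimized as well. Call an input on a finite interval $[0,T]$ a \emph{pulse} if $X_2(T,0)\le a$. No counter crystal born during a pulse exceeds the cut size before the pulse ends. The number of preferred crystals that are born and reach the cut size during the pulse is
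$$
Y(v)=\int_{\{t\in[0,T]:\ X_1(T,t)\ge a\}}B_1(v(t))e^{-A_1(t)}dt .
$$
Let $Y^*$ be the supremum of $Y(v)$ over all pulses of all durations. It is the best yield of a single perfectly pure batch, and $Y^*\le K^2a$ by~\eqref{H}. Constant pulses show that $Y^*>0$ if $G_1(v)>G_2(v)$ for some $v$.

\begin{theorem}\label{thm2}
Let~\eqref{H} and~\eqref{cut} hold. Then
$$
\lim_{\eta\to0}P(\eta)\ln\frac1\eta=rY^* .
$$
\end{theorem}

\begin{proof}
The lower bound is trivial if $Y^*=0$. Otherwise, take a pulse $v$ on $[0,T]$ with $Y(v)>0$, append a pause of length $\tau$, and repeat periodically. At most $Ka$ counter crystals are born in each pulse, and all but a null set of them remain below the cut size throughout the following pause. Each period thus yields at least $Y(v)$ preferred crystals and at most $Kae^{-r\tau}$ counter crystals. With $r\tau=L+\ln(Ka/Y(v))$, we get $P(\eta)\ge Y(v)/(T+\tau)$. Hence $\liminf LP(\eta)\ge rY^*$.

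For the upper bound, consider a $T$-periodic input with $J_2\le\eta J_1$. Fix $\varepsilon\in(0,1)$, put $\Theta=(1-\varepsilon)L/r$, and define the closed periodic set
$$
E=\{t\,|\,X_2(t+\Theta,t)\le a\}.
$$
If $t\notin E$, then $A_2(t)\le r\Theta$. By~\eqref{J},
$$
\frac1T\int_{[0,T]\setminus E}B_2\,dt\le e^{r\Theta}J_2\le\bar B_1\eta^\varepsilon .
$$
Since $B_1^m\le KB_2$, H\"older's inequality shows that births outside $E$ contribute at most $(K\bar B_1\eta^\varepsilon)^{1/m}$ to $J_1$.

Suppose that $E$ is nonempty, and let $t_0\in E$. The number of preferred crystals born after $t_0$ that are still present below the cut size at time $\sigma$ is
$$
R(\sigma)=\int_{\{t\in[t_0,\sigma]:\ X_1(\sigma,t)<a\}}B_1(v(t))e^{-r(\sigma-t)}dt .
$$
By Fubini's theorem and~\eqref{H},
$$
\int_{t_0}^{t_0+\Theta}R\,d\sigma\le\frac1r\int_{t_0}^{t_0+\Theta}B_1\,dt\le\frac{K^2a}r .
$$
So there is $t_0'\in[t_0+(1-\varepsilon)\Theta,\,t_0+\Theta]$ with $R(t_0')\le K^2a/(r\varepsilon\Theta)$. The restriction of $v$ to $[t_0,t_0']$ is a shifted pulse, and therefore
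\begin{equation}\label{block}
\int_{t_0}^{t_0'}B_1e^{-A_1}dt\le Y^*+R(t_0')\le Y^*+\frac{K^2a}{r\varepsilon\Theta}.
\end{equation}
Repeat the construction from the first point $t_1$ of $E\cap[t_0',\infty)$, and so on. The intervals $[t_j,t_j')$ are disjoint, cover $E\cap[t_0,\infty)$, and have length at least $(1-\varepsilon)\Theta$. Averaging over a long time, we obtain
$$
J_1\le\frac1{(1-\varepsilon)\Theta}\left(Y^*+\frac{K^2a}{r\varepsilon\Theta}\right)+(K\bar B_1\eta^\varepsilon)^{1/m}.
$$
This bound also holds if $E$ is empty. By Lemma~\ref{lem1}, $\limsup LP(\eta)\le rY^*/(1-\varepsilon)^2$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

In~\cite{ZB2020}, the actual control is the rate $u=\dot v$. If $G_1>G_2$ on $(0,1]$, then every pulse with $X_2(T,0)=a$ has a positive yield. Such a pulse can be chosen smooth, zero near its endpoints, and of arbitrarily small slope. In this case, the order $1/L$ is attainable under any positive bound on $|u|$.

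\section{Separation with General Classification Functions}\label{sec:class}

Let $f$ now be any function allowed in Section~\ref{sec:model}. Fix $v_*\in(0,1]$ and put $\lambda=G_2(v_*)/G_1(v_*)$, which may now exceed $1$. For a nonnegative, locally finite, periodic measure $\mu$ on $\mathbb R$, define
$$
\alpha_1^\mu(y)=\int f(x-y)\,\mu(dx),\qquad \alpha_2^\mu(y)=\int f(\lambda(x-y))\,\mu(dx).
$$
We write $\alpha_k^\varphi$ when $\mu=\varphi\,dx$. These functions are continuous if $\varphi$ is continuous. The next lemma converts such a density into a schedule of pauses.

\begin{lemma}\label{lem3}
Let $\varphi\ge0$ be continuous and periodic, with $\alpha_2^\varphi>1$ on $\mathbb R$. Suppose that either $\alpha_1^\varphi(0)<\theta<1$, or $\theta=0$ and $\varphi$ vanishes near the support of $f$. Then $P(\eta)\ge c\,\eta^{\theta/(1-\theta)}/L$ for small $\eta$.
\end{lemma}

\begin{proof}
Let $S$ be a period of $\varphi$, and put $x_j=jS/N$, $w_j=\varphi(x_j)S/N$, and $\mu=\sum_{j\in\mathbb Z}w_j\delta_{x_j}$. Since $f$ is piecewise continuous with compact support, the Riemann sums $\alpha_k^\mu$ converge uniformly to $\alpha_k^\varphi$ as $N\to\infty$. In either case we can fix $N$ so that $\alpha_2^\mu\ge1$ on $\mathbb R$ and $\alpha_1^\mu\le\theta$ near $0$.

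Apply the input $v_*$, and insert a pause of length $\tau w_j$ when the accumulated growth $X_1(t,0)$ reaches $x_j$. This input has a period of at most $C(1+\tau)$. A crystal born at accumulated growth $y\notin\{x_j\}$ has
$$
A_k=F/G_k(v_*)+\tau\alpha_k^\mu(y).
$$
Each period therefore yields at least $c_1e^{-\theta\tau}$ preferred crystals and at most $c_2e^{-\tau}$ counter crystals, where $c_1,c_2>0$ do not depend on $\tau$. It remains to choose $\tau$ so that $e^{-(1-\theta)\tau}=c_1\eta/c_2$.
\end{proof}

The obstruction to finding $\varphi$ is that translates of $f(\lambda\,\cdot)$ may fit under the graph of $f$. We measure it by the fractional packing number
\begin{equation}\label{kappa}
\kappa=\sup\left\{\pi(\mathbb R)\ \Big|\ \int f(\lambda(x-y))\,\pi(dy)\le f(x)\ \text{ for a.e. }x\in\mathbb R\right\},
\end{equation}
where $\pi$ ranges over finite nonnegative Borel measures. Both sides of the constraint are right-continuous, so it then holds for every $x$. Integration over $x$ shows that $\kappa\le\lambda$.

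\begin{theorem}\label{thm3}
Let~\eqref{H} hold, and let $f$ be as in Section~\ref{sec:model}.
\begin{itemize}
\item[(i)] For small $\eta$, we have $P(\eta)\le C/L$. If $G_1(v_*)>G_2(v_*)$ for some $v_*$, then also $P(\eta)\ge c/L$.
\item[(ii)] Suppose that $G_2=\lambda G_1$ with a constant $\lambda>0$, and that $B_2/G_2$ is bounded away from zero on $(0,1]$. If $\kappa\ge1$, then $P(\eta)=0$ for small $\eta$. If $\kappa<1$, then $P(\eta)>0$ for all $\eta>0$, and
$$
\lim_{\eta\to0}\frac{\ln P(\eta)}{\ln\eta}=\frac{\kappa}{1-\kappa}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) For the upper bound, follow the proof of Theorem~\ref{thm2} with $\varepsilon=1/2$, replacing $r$ by $\sup f$ and $a$ by $\ell$. The estimate for births outside $E$ is unchanged. For $t_0\in E$, take $t_0'=t_0+\Theta$ and replace~\eqref{block} by $\int_{t_0}^{t_0'}B_1\,dt\le K^2\ell$. This gives $J_1\le K^2\ell/\Theta+C\eta^{1/(2m)}\le C/L$.

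For the lower bound, we have $\lambda=G_2(v_*)/G_1(v_*)<1$. Let $d>0$ be the diameter of the support of $f$. Choose a closed interval $I$ of length less than $d/\lambda$ that contains this support in its interior. Put $S=2d/\lambda$, and take a continuous $S$-periodic function $\varphi\ge0$ with zero set $I+S\mathbb Z$. The support of $f(\lambda(\cdot-y))$ has diameter $d/\lambda$. It is too long to lie in one component of the zero set and too short to meet two of them. Hence $\alpha_2^\varphi(y)>0$ for every $y$. After rescaling $\varphi$, Lemma~\ref{lem3} applies with $\theta=0$.

(ii) Consider a nonzero $T$-periodic input. Let $\mu$ be the image of $dt$ under $t\mapsto X_1(t,0)$. It has the period $S=X_1(T,0)\le\bar G_1T$. The change of variable $y=X_1(t,0)$ in~\eqref{J} gives
$$
J_1\le K\,\frac ST\av{e^{-\alpha_1^\mu}},\qquad J_2\ge c\,\frac ST\av{e^{-\alpha_2^\mu}},
$$
where the means are now taken over $y$. Let $\pi$ be admissible in~\eqref{kappa}, with mass $\theta\in(0,1]$. Integrating a translate of the constraint against $\mu$, we get $\alpha_1^\mu(y)\ge\int\alpha_2^\mu(y+y')\,\pi(dy')$. We apply Jensen's inequality first to the probability measure $\pi/\theta$ and then to the mean:
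$$
\av{e^{-\alpha_1^\mu}}\le\av{e^{-\theta\alpha_2^\mu}}\le\av{e^{-\alpha_2^\mu}}^\theta .
$$
Thus $J_1\le CJ_2^\theta$, with $C$ independent of $\theta$. If $\kappa>0$, let $\theta$ increase to $\min\{\kappa,1\}$ and use Lemma~\ref{lem1}. For $\kappa\ge1$, this gives $P(\eta)=0$ for small $\eta$. For $0<\kappa<1$, it gives $P(\eta)\le C\eta^{\kappa/(1-\kappa)}$, and this bound is trivial for $\kappa=0$.

For the lower bound, let $\kappa<\theta<1$ and $S>\ell+\ell/\lambda$. As $\varphi$ ranges over the nonnegative continuous $S$-periodic functions, the functions
$$
y\mapsto\theta\alpha_2^\varphi(y)-\alpha_1^\varphi(0)
$$
form a convex cone in $C(\mathbb R/S\mathbb Z)$. We claim that it contains a strictly positive function.

Otherwise, the Hahn--Banach theorem separates it from the open cone of strictly positive functions. By the Riesz representation theorem, there is then a probability measure $\omega$ on the circle such that $\theta\int\alpha_2^\varphi\,d\omega\le\alpha_1^\varphi(0)$ for all these $\varphi$. Regard $\omega$ as a measure on $[-\ell/\lambda,\,S-\ell/\lambda)$, and put
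$$
g(x)=\theta\int f(\lambda(x-y))\,\omega(dy).
$$
Then $\int g\varphi\,dx\le\int f\varphi\,dx$ for all these $\varphi$, so
$$
\sum_{j\in\mathbb Z}g(x+jS)\le\sum_{j\in\mathbb Z}f(x+jS)\quad\text{for a.e. }x.
$$
The function $g\ge0$ vanishes outside $[-\ell/\lambda,S)$, and on this interval the right-hand side equals $f(x)$. Hence $g\le f$ almost everywhere. The measure $\theta\omega$ is thus admissible in~\eqref{kappa}, which contradicts $\theta>\kappa$.

So $\theta\min\alpha_2^\varphi>\alpha_1^\varphi(0)$ for some $\varphi$. After rescaling, $\alpha_2^\varphi>1$ and $\alpha_1^\varphi(0)<\theta$. Lemma~\ref{lem3} gives $P(\eta)\ge c\,\eta^{\theta/(1-\theta)}/L$ for small $\eta$. Since $P$ is nondecreasing and $\theta\in(\kappa,1)$ is arbitrary, the assertion follows.
\end{proof}

Part (ii) decides whether the slower enantiomer can be purified. Suppose first that $\lambda\ge1$ and that $f$ is unimodal with mode $x_0$. Then $f(x_0+\lambda(x-x_0))\le f(x)$, so $\kappa\ge1$ and the impurity is bounded away from zero.

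The answer can change when $f$ has two peaks. Let $\ell=3$, $G_1=B_1=B_2=v$, $G_2=2v$, and
$$
f=1\ \text{ on }[0,1)\cup[2,3),\qquad f=\varepsilon\in[0,1]\ \text{ on }[1,2).
$$
Every nonzero steady state has $J_2/J_1=e^{F/(2v)}>1$. An admissible measure $\pi$ is supported in $[0,3/2]$, because $f$ vanishes outside $[0,3]$. For $y\in[0,3/2]$, we have $f(2(x-y))=1$ on the set $[y,y+\frac12)\cup[y+1,y+\frac32)$, which meets $[1,2)$ in measure $1/2$. Integrating the constraint over $[1,2)$ gives $\pi(\mathbb R)\le2\varepsilon$. The admissible measure $\varepsilon(\delta_0+\delta_{3/2})$ attains this bound, so $\kappa=2\varepsilon$.

The slower enantiomer can therefore be obtained at arbitrary purity exactly when $\varepsilon<1/2$, and then
$$
P(\eta)=\eta^{2\varepsilon/(1-2\varepsilon)+o(1)} .
$$
Part (i), with the indices exchanged, applies to the faster enantiomer. For $\varepsilon<1/2$, the timing of the pauses alone thus selects which enantiomer is produced.

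\section{Conclusions}

Under~\eqref{H}, the productivity of steady states of~\eqref{model} is at most a power of the impurity level $\eta$. When the preferred enantiomer grows faster at some input value, pauses raise it to the order $1/\ln(1/\eta)$, and this order cannot be improved (Theorem~\ref{thm3}). For a sharp cut size, the leading constant is the dissolution rate times the best pure batch yield (Theorem~\ref{thm2}). Under the further conditions of Theorem~\ref{thm1}(i), the whole trade-off curve and the unique optimal cycle are explicit. For proportional growth rates and $B_2/G_2$ bounded away from zero, the packing number~\eqref{kappa} determines whether arbitrary purity is possible and gives the optimal exponent.

We have not identified the exact optimizer for $q>1$ in~\eqref{A}. The results also rely on features of the model: both enantiomers can be halted at once, growth is deterministic, and the liquid phase enters only through the scalar input. How much of the gain survives growth rate dispersion and separate mass balances for the two enantiomers is left open.

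\end{document}
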